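\documentclass[twocolumn,10pt]{article}

\usepackage{cite,hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.5cm,footskip=9mm]{geometry}
\usepackage{titlesec}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ortho}{ortho}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\titlespacing{\section}{0pt}{8pt}{5pt}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\titleformat{\subsection}[runin]{\em}{\thesubsection.}{.5em}{}
\titlespacing{\subsection}{0pt}{4pt}{5pt}

\begin{document}

\title{\vspace{-5mm}\huge An Elementary Error Analysis of\\ Random Wavelet Features\vspace{-8mm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
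\maketitle

\textbf{Abstract}: Random wavelet features approximate a graph kernel from a few low-pass filtered Gaussian signals. Their error bound, due to de Bassompierre, Delvenne and Jacques, comes from the spectral-norm theory of the randomized SVD. It therefore depends on a comparison theorem for Gaussian processes and on the spectral distribution of Wishart matrices.

We give a short proof that needs neither. The error in one fixed direction is controlled by the volume of an ellipsoid, and averaging over a Gaussian direction gives the spectral norm. The resulting bound is stronger: one of the two excess terms disappears, and the other keeps its constant. The same is true for the bound of Halko, Martinsson and Tropp on the randomized SVD.

\section{Introduction}

Many kernels on a graph with $N$ nodes have the form $h(\bs L)$, where $h$ is a decreasing function and $\bs L$ is the Laplacian, with eigenvalues $\lambda_1\leq\dots\leq\lambda_N$. Such a kernel is best approximated at rank $K$ by keeping the first $K$ eigenvectors of $\bs L$. The \emph{random wavelet features} of de Bassompierre, Delvenne and Jacques~\cite{BDJ} avoid computing them. They use instead an orthonormal basis $\bs Q$ for the span of $K+r$ Gaussian signals filtered by a low-pass polynomial $p_\chi$.

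The main theorem of that paper \cite[Prop.~1]{BDJ} has two parts. One is a direct estimate of the error made in replacing $h^{\frac12}$ by a polynomial. The other, which carries the difficulty, bounds the range finding error $\cl E_R:=\|(\bs I-\bs Q\bs Q^\top)h^{\frac12}(\bs L)\|$ by
\begin{multline}
\bb E\,\cl E_R\leq h^{\frac12}(\lambda_{K+1})+2\sqrt{\tfrac{K}{r-1}}\,p_\chi(\lambda_{K+1})\\
+2e\tfrac{\sqrt{K+r}}{r}\Big(\sum\nolimits_{j>K}p_\chi(\lambda_j)^2\Big)^{1/2}.
\label{eq:old}
\end{multline}
Its proof is a block perturbation analysis of the projector $\bs Q\bs Q^\top$, supported by five lemmas quoted from the theory of the randomized singular value decomposition (RSVD)~\cite{HMT}.

\noindent\emph{Contributions:} We prove this theorem from the rotation invariance of Gaussian vectors, polar coordinates and Hadamard's determinant inequality. No pseudo-inverse appears, and no result of random matrix theory is used. The proof gives \eqref{eq:old} \emph{without its middle term}, under a weaker assumption, and for the $r$-th moment in place of the mean (Proposition~\ref{prop:main}). It also removes the corresponding term from \cite[Thm.~10.6]{HMT}.

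\section{Related work}

In \cite{HMT} and \cite{BDJ}, the error is reduced to the norm of a product $\bs S\bs Y\bs X^\dagger$, with $\bs S$ fixed and $\bs X,\bs Y$ Gaussian. Three results then bound this norm: the Chevet--Gordon inequality \cite{Gordon}, the mean of an inverse Wishart matrix, and an estimate of $\|\bs X^\dagger\|$ derived from the Wishart eigenvalue density \cite{CD}. The deterministic reduction has shorter proofs \cite{BDM,TW}, which lead to the same product. Witten and Cand\`es \cite{WC} replace it with a monotonicity argument, and invoke the same three results to recover the bound of \cite{HMT}. Recently, Wang and Townsend \cite{WT} bounded the largest principal angle of the range finder by Frobenius norms, starting from a hypergeometric formula for its distribution.

The closest argument to ours is the estimate of $\|\bs X^\dagger\|$ by B\"urgisser and Cucker \cite[Sec.~3.1]{BC}, which extends one of Sankar, Spielman and Teng \cite{SST}. They treat a fixed direction by conditioning on all rows of $\bs X$ but one and computing the volume of a ball. They then reach the spectral norm with a random test vector, a device also found in \cite{Dixon}. We borrow this two-step plan. What we add is to apply it to the residual of the range finder itself. The ball then becomes a random ellipsoid whose volume accounts for $\bs S\bs Y$, so that no comparison theorem is needed. Working with the $r$-th moment also spares us their spherical cap estimate and any integration of tails.

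\section{Mathematical tools}

\subsection{Random wavelet features:}\label{sec:setting}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A vector or matrix is \emph{standard Gaussian} if its entries are independent $\cl N(0,1)$ variables.

The setting is that of \cite{BDJ}. The normalized Laplacian is $\bs L=\bs V\bs\Lambda\bs V^\top$, with $\bs V$ orthogonal and $\bs\Lambda=\diag(\lambda_1,\dots,\lambda_N)$, where $0\leq\lambda_1\leq\dots\leq\lambda_N\leq2$. The kernel is $\bs\Gamma=h(\bs L)$, with $h:[0,2]\to[0,1]$ non-increasing. We fix integers $1\leq K<N$ and $r\geq1$, and two polynomials: $p_\chi$, which approximates the indicator of $[0,\lambda_K]$, and $p_h$, which approximates $h^{\frac12}$.

From a standard Gaussian $\bs G\in\bb R^{N\times(K+r)}$, the method computes
\[
\bs Q=\ortho(p_\chi(\bs L)\bs G),\qquad
\tilde{\bs\Gamma}=p_h(\bs L)\bs Q\bs Q^\top p_h(\bs L).
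\]
All we use about $\bs Q$ is that $\bs\Pi:=\bs I-\bs Q\bs Q^\top$ is an orthogonal projector with
\begin{equation}
\bs\Pi\,p_\chi(\bs L)\bs G=\bs0.\label{eq:kill}
\end{equation}

\subsection{Ellipsoids:}
Let $\bb B^m$ be the unit ball of $\bb R^m$. A matrix $\bs T=(\bs t_1,\dots,\bs t_m)\in\bb R^{n\times m}$ defines the possibly flat ellipsoid $\bs T^\top\bb B^n\subset\bb R^m$, whose squared semi-axes are the eigenvalues of $\bs T^\top\bs T$. Its radius along a unit vector $\bs\theta$ is
\[
\rho_{\bs T}(\bs\theta):=\max\{s\geq0: s\bs\theta\in\bs T^\top\bb B^n\}.
\]
For $\bs\theta$ uniform on the unit sphere, polar coordinates and Hadamard's inequality give
\begin{equation}
\begin{split}
\bb E_{\bs\theta}\,\rho_{\bs T}(\bs\theta)^m
&=\frac{\vol(\bs T^\top\bb B^n)}{\vol(\bb B^m)}\\
&=\det(\bs T^\top\bs T)^{1/2}\leq\|\bs t_1\|\cdots\|\bs t_m\|.
\end{split}
\label{eq:vol}
\end{equation}

\subsection{Gaussian moments:}
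Let $\mu_r:=\bb E|\gamma|^r$ for $\gamma\sim\cl N(0,1)$. If $\bs g\in\bb R^{r+1}$ and $\bs z\in\bb R^K$ are standard Gaussian, then
\begin{align}
\bb E\|\bs g\|^{-r}&=1/\mu_r,\label{eq:m1}\\
\bb E\|\bs z\|^{r}&\leq(K+r)^{r/2},\label{eq:m2}\\
\mu_r^2&\geq(r/e)^r.\label{eq:m3}
\end{align}
These are classical facts about one-dimensional integrals; Appendix~\ref{app} checks them.

\section{Proposed Analysis}

Split $\bs V=(\bs V_1,\bs V_2)$ and $\bs\Lambda=\diag(\bs\Lambda_1,\bs\Lambda_2)$ after index $K$. We study the residual
\begin{equation}
\bs R:=\bs\Pi\bs V_1p_\chi(\bs\Lambda_1),\label{eq:R}
\end{equation}
which is the part of the filtered low frequencies that $\bs Q$ misses. With $\bs X:=\bs V_1^\top\bs G$, $\bs Y:=\bs V_2^\top\bs G$, $\bs S:=p_\chi(\bs\Lambda_2)$ and $\bs C:=-\bs\Pi\bs V_2$, identity \eqref{eq:kill} reads
\begin{equation}
\bs R\bs X=\bs C\bs S\bs Y,\qquad\|\bs C\|\leq1.\label{eq:key}
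\end{equation}
Here $\bs S$ is deterministic, while $\bs X\in\bb R^{K\times(K+r)}$ and $\bs Y\in\bb R^{n\times(K+r)}$, with $n=N-K$, are independent and standard Gaussian.

We bound $\bs R$ in two steps, first along a fixed direction and then in norm. Both use only \eqref{eq:key} and the sentence following it. The matrices $\bs R$ and $\bs C$ may depend on $\bs X$ and $\bs Y$ in any way.

\subsection{{[Part 1] One direction}:}
Along a fixed direction, we spend $K-1$ of the samples to cancel the other low frequencies, and $r+1$ samples remain.

\begin{lemma}\label{lem:one}
For every fixed $\bs u\in\bb R^K$,
\[
\bb E\|\bs R\bs u\|^r\leq\|\bs u\|^r\,\|\bs S\|_F^r/\mu_r.
\]
\end{lemma}

\begin{proof}
We may assume $\|\bs u\|=1$. The matrix $\bs X':=(\bs I-\bs u\bs u^\top)\bs X$ has rank at most $K-1$. We can thus choose, as a function of $\bs X'$ alone, a matrix $\bs U$ with $r+1$ orthonormal columns such that $\bs X'\bs U=\bs0$. Set
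\[
\bs g:=\bs U^\top\bs X^\top\bs u\in\bb R^{r+1},\qquad\bs T:=\bs S\bs Y\bs U.
\]
Since $\bs X'$, $\bs X^\top\bs u$ and $\bs Y$ are independent, conditioning on $\bs X'$ shows that $\bs g$ and $\bs Y\bs U$ are independent and standard Gaussian. Hence $\|\bs g\|$, $\bs\theta:=\bs g/\|\bs g\|$ and $\bs T$ are independent, and $\bs\theta$ is uniform on the sphere.

We have $\bs X\bs U=\bs u\bs g^\top$, so multiplying \eqref{eq:key} by $\bs U$ gives $(\bs R\bs u)\bs g^\top=\bs C\bs T$. Transpose this identity and apply it to a unit vector $\bs w$ with $\bs w^\top\bs R\bs u=\|\bs R\bs u\|$. We get
\[
\|\bs R\bs u\|\,\bs g=\bs T^\top(\bs C^\top\bs w)\in\bs T^\top\bb B^n,
\]
and therefore
\begin{equation}
\|\bs R\bs u\|\leq\rho_{\bs T}(\bs\theta)/\|\bs g\|.\label{eq:radius}
\end{equation}
The $r+1$ columns of $\bs T$ are independent, and each satisfies $\bb E\|\bs t_i\|\leq(\bb E\|\bs t_i\|^2)^{1/2}=\|\bs S\|_F$. So \eqref{eq:vol} yields $\bb E\rho_{\bs T}(\bs\theta)^{r+1}\leq\|\bs S\|_F^{r+1}$, and Jensen's inequality yields $\bb E\rho_{\bs T}(\bs\theta)^{r}\leq\|\bs S\|_F^{r}$. Now take $r$-th moments in \eqref{eq:radius}, and use independence and \eqref{eq:m1}.
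\end{proof}

\subsection{{[Part 2] All directions}:}
A high moment along one random direction is enough to control the spectral norm.

\begin{lemma}\label{lem:all}
We have
\[
\big(\bb E\|\bs R\|^r\big)^{1/r}\leq e\,\frac{\sqrt{K+r}}{r}\,\|\bs S\|_F.
\]
\end{lemma}

\begin{proof}
Let $\bs z\in\bb R^K$ be standard Gaussian and independent of $\bs R$. If $\bs v$ is a leading right singular vector of $\bs R$, then $\|\bs R\bs z\|\geq\|\bs R\|\,|\bs v^\top\bs z|$. Hence $\bb E_{\bs z}\|\bs R\bs z\|^r\geq\mu_r\|\bs R\|^r$. Applying Lemma~\ref{lem:one} for each fixed $\bs z$, we find
\[
\bb E\|\bs R\|^r\leq\frac{\bb E\|\bs R\bs z\|^r}{\mu_r}\leq\frac{\bb E\|\bs z\|^r}{\mu_r^2}\,\|\bs S\|_F^r.
\]
The claim follows from \eqref{eq:m2} and \eqref{eq:m3}.
\end{proof}

\subsection{Kernel approximation error:}
As in \cite{BDJ}, put $\bs H:=h^{\frac12}(\bs L)$ and
\begin{align*}
\cl E_R&:=\|\bs\Pi\bs H\|,\qquad
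\cl E_P:=\|\bs H\bs Q\bs Q^\top\bs H-\tilde{\bs\Gamma}\|,\\
\epsilon_{h,M}&:=\max\nolimits_k|h^{\frac12}(\lambda_k)-p_h(\lambda_k)|,
\end{align*}
where $M$ is the degree of $p_h$. Since $\|\bs H\bs\Pi\bs H\|=\cl E_R^2$, the total error satisfies $\|\bs\Gamma-\tilde{\bs\Gamma}\|\leq\cl E_R^2+\cl E_P$.

\begin{assumption}\label{ass}
For all $k\leq K$, $p_\chi(\lambda_k)\geq1/2$.
\end{assumption}

This is one of the conditions in \cite[Assumption~1]{BDJ}. The other two, namely $\lambda_K\neq\lambda_{K+1}$ and an upper bound on $p_\chi(\lambda_k)$, are not needed.

\begin{proposition}\label{prop:main}
In the setting of Sec.~\ref{sec:setting}, Assumption~\ref{ass} implies
\begin{equation}
\cl E_P\leq2\epsilon_{h,M}+\epsilon_{h,M}^2\label{eq:EP}
\end{equation}
and
\begin{multline}
\bb E\,\cl E_R\leq(\bb E\,\cl E_R^r)^{1/r}\leq h^{\frac12}(\lambda_{K+1})\\
+2e\tfrac{\sqrt{K+r}}{r}\Big(\sum\nolimits_{j>K}p_\chi(\lambda_j)^2\Big)^{1/2}.
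\label{eq:ER}
\end{multline}
\end{proposition}

Inequality \eqref{eq:EP} is the first part of \cite[Prop.~1]{BDJ}, and its proof is essentially the one given there. Inequality \eqref{eq:ER} strengthens the second part, \eqref{eq:old}.

\begin{proof}[Proof of \eqref{eq:EP}]
Let $\bs P:=\bs Q\bs Q^\top$ and $\bs\Delta:=p_h(\bs L)-\bs H$. Then
\[
\cl E_P=\|\bs H\bs P\bs\Delta+\bs\Delta\bs P\bs H+\bs\Delta\bs P\bs\Delta\|,
\]
where $\|\bs H\|\leq1$, $\|\bs P\|\leq1$ and $\|\bs\Delta\|=\epsilon_{h,M}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ER}]
We have $h(\lambda_k)\leq1\leq4p_\chi(\lambda_k)^2$ for $k\leq K$, and $h(\lambda_k)\leq h(\lambda_{K+1})$ for $k>K$. In the semi-definite order, this gives
\[
h(\bs L)\preccurlyeq h(\lambda_{K+1})\bs I+4\bs V_1p_\chi(\bs\Lambda_1)^2\bs V_1^\top.
\]
Multiplying by $\bs\Pi$ on both sides and recalling \eqref{eq:R},
\begin{equation}
\cl E_R^2=\|\bs\Pi h(\bs L)\bs\Pi\|\leq h(\lambda_{K+1})+4\|\bs R\|^2.\label{eq:det}
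\end{equation}
Thus $\cl E_R\leq h^{\frac12}(\lambda_{K+1})+2\|\bs R\|$. Taking $L^r$ norms and applying Lemma~\ref{lem:all} proves the second inequality in \eqref{eq:ER}. The first is Jensen's.
\end{proof}

\begin{proof}[Proof of \eqref{eq:old}]
For $r\geq2$, \eqref{eq:old} follows from \eqref{eq:ER} whenever $p_\chi(\lambda_{K+1})\geq0$. The filter fixed in \cite[Sec.~4.A]{BDJ} is the Jackson--Chebyshev approximation of an indicator. In the variable $\omega$ given by $\lambda=1+\cos\omega$, it is by construction the convolution of that indicator with the Jackson kernel. This kernel is the squared modulus of a trigonometric polynomial \cite[Sec.~II.C]{KPM}, so $p_\chi\geq0$ on $[0,2]$.
\end{proof}

\noindent\emph{Filters of either sign:} For a general polynomial, the argument of \cite{BDJ} gives \eqref{eq:old} with $\max_{j>K}|p_\chi(\lambda_j)|$ in place of $p_\chi(\lambda_{K+1})$. That version also follows from \eqref{eq:ER}, with no condition on signs.\footnote{Without a sign condition or an absolute value, \eqref{eq:old} can fail. Take $K=r=16$ and a simple spectrum. Let $p_\chi$ equal $1$ at $\lambda_1,\dots,\lambda_K$, $-t$ at $\lambda_{K+1}$, and $0$ at the other eigenvalues. Since $e\sqrt{32}/16<1<\sqrt{16/15}$, the right-hand side is negative for large $t$.}

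\noindent\emph{Total error:} The kernel error involves $\cl E_R^2$, whereas \eqref{eq:old} concerns only the mean of $\cl E_R$. For $r\geq2$, \eqref{eq:det} and Lemma~\ref{lem:all} give directly
\begin{multline*}
\bb E\|\bs\Gamma-\tilde{\bs\Gamma}\|\leq h(\lambda_{K+1})+2\epsilon_{h,M}+\epsilon_{h,M}^2\\
+4e^2\tfrac{K+r}{r^2}\sum\nolimits_{j>K}p_\chi(\lambda_j)^2.
\end{multline*}

\subsection{Connection with Randomized SVD:}
Let $\bs A$ be a real matrix with $N$ columns and singular values $\sigma_1\geq\sigma_2\geq\cdots$. Split its SVD after index $K$ as $\bs A=\bs W_1\bs\Sigma_1\bs V_1^\top+\bs W_2\bs\Sigma_2\bs V_2^\top$, and take $\bs Q=\ortho(\bs A\bs G)$. Then $\bs\Pi\bs A\bs G=\bs0$ is again of the form \eqref{eq:key}, with $\bs R=\bs\Pi\bs W_1\bs\Sigma_1$, $\bs S=\bs\Sigma_2$ and $\bs C=-\bs\Pi\bs W_2$. Since $\|\bs\Pi\bs A\|\leq\sigma_{K+1}+\|\bs R\|$, Lemma~\ref{lem:all} gives
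\[
\bb E\|\bs\Pi\bs A\|\leq\sigma_{K+1}+e\tfrac{\sqrt{K+r}}{r}\Big(\sum\nolimits_{j>K}\sigma_j^2\Big)^{1/2}.
\]
This is \cite[Thm.~10.6]{HMT} with the coefficient of $\sigma_{K+1}$ lowered from $1+\sqrt{K/(r-1)}$ to $1$. (For large $r$, a bound of this shape with a larger constant also follows from that theorem at target rank $K+\lfloor r/2\rfloor$.)

\noindent\emph{Origin of the middle term:} The usual route amounts to multiplying \eqref{eq:key} by $\bs X^\dagger$, which gives $\|\bs R\|\leq\|\bs S\bs Y\bs X^\dagger\|$. This ignores the $r$ combinations of samples that lie in the kernel of $\bs X$, although they cancel part of the high frequencies. If $\bs S$ has rank one, for instance, the root mean square of $\|\bs S\bs Y\bs X^\dagger\|$ is $\sqrt{K/(r-1)}\,\|\bs S\|$. Our ellipsoid is then flat, and \eqref{eq:radius} shows that in fact $\bs R=\bs0$ almost surely.

\section{Conclusion}
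The error bound for random wavelet features follows from the linear relation \eqref{eq:key}, one volume computation and one average over a Gaussian direction. This argument replaces both the perturbation analysis and the random matrix estimates of the original proof. It also shows that the middle term of the bound can be dropped, for graph kernels and for the RSVD alike.

\appendix

\section{Proof of the moment formulas:}\label{app}

\noindent\textit{Proof of \eqref{eq:m1}.} The density of $\|\bs g\|$ on $(0,\infty)$ is proportional to $s^re^{-s^2/2}$. Hence
\[
\bb E\|\bs g\|^{-r}=\frac{\int_0^\infty e^{-s^2/2}\,ds}{\int_0^\infty s^re^{-s^2/2}\,ds}=\frac1{\mu_r}.
\]

\noindent\textit{Proof of \eqref{eq:m2}.} By Jensen's inequality, the moments of the $\chi^2$ law and the arithmetic--geometric mean inequality,
\[
(\bb E\|\bs z\|^r)^2\leq\bb E\|\bs z\|^{2r}=\prod_{j=0}^{r-1}(K+2j)\leq(K+r)^r.
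\]

\noindent\textit{Proof of \eqref{eq:m3}.} The claim is $2\log\mu_r\geq\int_0^r\log s\,ds$. It holds for $r=0$ and $r=1$, since $\mu_0=1$ and $\mu_1^2=2/\pi>1/e$. From $r$ to $r+2$, the left side grows by $2\log(r+1)$, because $\mu_{r+2}=(r+1)\mu_r$. The right side grows by $\int_r^{r+2}\log s\,ds$, which is at most $2\log(r+1)$ by concavity. \qed

\begin{thebibliography}{99}\small

\bibitem{BDJ}
V.~de Bassompierre, J.-C.~Delvenne, and L.~Jacques, ``Random wavelet features for graph kernel machines,'' arXiv:2602.15711, 2026.

\bibitem{HMT}
N.~Halko, P.-G.~Martinsson, and J.~A.~Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol.~53, pp.~217--288, 2011.

\bibitem{Gordon}
Y.~Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol.~50, pp.~265--289, 1985.

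\bibitem{CD}
Z.~Chen and J.~J.~Dongarra, ``Condition numbers of Gaussian random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~27, pp.~603--620, 2005.

\bibitem{BDM}
C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail, ``Near-optimal column-based matrix reconstruction,'' \emph{SIAM J. Comput.}, vol.~43, pp.~687--717, 2014.

\bibitem{TW}
J.~A.~Tropp and R.~J.~Webber, ``Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications,'' arXiv:2306.12418, 2023.

\bibitem{WC}
R.~Witten and E.~Cand\`es, ``Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds,'' \emph{Algorithmica}, vol.~72, pp.~264--281, 2015. arXiv:1308.5697.

\bibitem{WT}
C.~Wang and A.~Townsend, ``Beyond singular value gaps in randomized subspace approximation,'' arXiv:2603.01191, 2026.

\bibitem{BC}
P.~B\"urgisser and F.~Cucker, ``Smoothed analysis of Moore--Penrose inversion,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, pp.~2769--2783, 2010. arXiv:1002.4690.

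\bibitem{SST}
A.~Sankar, D.~A.~Spielman, and S.-H.~Teng, ``Smoothed analysis of the condition numbers and growth factors of matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~28, pp.~446--476, 2006.

\bibitem{Dixon}
J.~D.~Dixon, ``Estimating extremal eigenvalues and condition numbers of matrices,'' \emph{SIAM J. Numer. Anal.}, vol.~20, pp.~812--814, 1983.

\bibitem{KPM}
A.~Wei{\ss}e, G.~Wellein, A.~Alvermann, and H.~Fehske, ``The kernel polynomial method,'' \emph{Rev. Mod. Phys.}, vol.~78, pp.~275--306, 2006.

\end{thebibliography}

\end{document}
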